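# Stochastic Nash equilibria in two-settlement power markets: a sharp slope threshold, accelerated decomposition and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-period power market game of Kannan, Shanbhag and Kim, which has affine prices, convex costs and risk penalties, transmission limits and finitely many scenarios. Let θ be the largest ratio, over generating nodes, of the expected spot slope to four times the forward slope. For θ ≤ 1, those authors proved existence and computed the solution of a regularized problem, at a rate that deteriorates with problem size. We show that the variational equilibrium is unique for θ < 1, whereas for every fixed rational θ > 1 it is NP-hard to decide whether a pure equilibrium exists. For θ < 1 and at most g firms per node, a new decomposition scheme computes the unregularized equilibrium to relative accuracy ε in $O(\sqrt{g/(1-\theta)}\log(1/\varepsilon))$ rounds, each with one network problem per scenario. The bound is independent of the numbers of scenarios and nodes and of the costs and penalties. At θ = 1 the injections converge at rate $O(g/k)$. For bounded g and θ ≥ 3/4, both rates are optimal among deterministic methods that access an arbitrary distribution factor matrix through scenario-wise minimization.

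**Keywords:** variational inequalities; stochastic Nash games; decomposition; acceleration; oracle complexity

## 1. Introduction

A firm that sells uncertain wind output in a forward market exposes the system to a real-time shortfall. Kannan, Shanbhag and Kim [9] proposed charging the firm for this exposure, and analysed the resulting game between the firms and the independent system operator (ISO). Their theory assumes $\mathbb E b_i\le 4b_i^0$, where $b_i$ and $b_i^0$ are the spot and forward price slopes at node $i$. Under this assumption they prove existence of an equilibrium and uniqueness for a Tikhonov regularization [9, Propositions 3.5 and 3.6]. Uniqueness without regularization is left for future work.

Their dual scheme converges to the regularized solution. With regularization parameter $\epsilon$, its guarantee requires on the order of $N_fN_gn/\epsilon^2$ steps to halve the error, for $N_f$ players, $N_g$ generating nodes and $n$ scenarios [9, Proposition 4.5]. We ask whether the constant 4 is intrinsic to the market, and how fast the equilibrium itself can be computed. Both answers are governed by

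$$\theta_i=\frac{\mathbb E b_i}{4b_i^0},\qquad \theta=\max_{i\text{ generating}}\theta_i,\qquad \delta=1-\theta .$$

### 1.1 An illustration

Consider one firm at an isolated node, with capacity 2, no costs, spot price $2-y$ and forward price $a^0-x/(4\theta)$. A forward sale $x\in[0,2]$ leads to the output $y=1+x/2$. The resulting spot price leads in turn to the forward sale $2\theta(a^0-1)+\theta x$, provided this is non-negative.

The feedback between the two markets thus has gain θ. If $\theta=a^0=1$, every $x\in[0,2]$ is an equilibrium. If θ is just below one, clearing the markets in turn is slow. Along the slow direction, however, output and consumption move together and the injection stays fixed. Our scheme exploits this by resolving the feedback locally while allowing the injections to change only gradually.

### 1.2 Earlier work and contributions

A related market was treated by iterative regularization in [8]. General monotone stochastic variational inequalities can be solved by progressive hedging [13], whose recent inexact variants have local linear rates under regularity conditions [1,16]. Accelerated operator methods [4,10] improve the dependence on the symmetric part of a mapping, but remain linear in the ratio of the skew part to the monotonicity modulus. In the natural variables of this game that ratio can be of order $1/\delta$. Existence for single-settlement network models is studied in [2,5], and PPAD-hardness thresholds for network Cournot games with polynomial demand appear in [7].

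#### 1.2.1 A sharp threshold

For θ < 1 the variational equilibrium is unique, and for θ = 1 its injections are unique (Theorem 3.3). This part sharpens a calculation in [9]. For every fixed rational θ > 1, deciding existence is NP-hard even on star networks (Theorem 3.4). In particular, the constant 4 cannot be increased.

#### 1.2.2 An accelerated scheme with error bounds

Our main result, Theorem 4.2, gives the round complexity $O(\sqrt{g/\delta}\log(1/\varepsilon))$ for θ < 1, where $g$ bounds the number of firms at a node. It needs no regularization, no smoothness of costs and no bound on forward positions. Proposition 4.3 covers inexact subproblems.

Several ingredients are borrowed. The correction step is of hybrid proximal extragradient type [14], and the parameters are balanced as in Chambolle and Pock [3]. The closest algorithmic work is that of Luo, Rodomanov and Stich [11], whose blockwise solves make the number of rounds depend only on the coupling between blocks. The new step is to take forward positions and injections as the blocks, and to show that the injection block stays strongly monotone as θ approaches one.

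#### 1.2.3 A lower bound

Theorem 4.4 shows that these rates are optimal for bounded $g$ and θ ≥ 3/4, in a deterministic oracle model with an arbitrary distribution factor matrix. Its proof embeds the classical chain quadratic [12] in a market, splitting the chain between two oracles as in [15].

Section 2 recalls the model, Section 3 analyses its equilibria, and Section 4 treats computation. Section 5 concludes.

## 2. The two-settlement market

### 2.1 Prices, risk and constraints

There are $N$ nodes and finitely many scenarios ω, each of positive probability. We omit ω inside expectations. Let $\mathcal J_i$ be the set of firms at node $i$, and put $g_i=|\mathcal J_i|$, $g=\max_i g_i\ge1$ and $G=\{i:g_i\geq1\}$. A bar denotes summation over $\mathcal J_i$, and $|\cdot|$ is the Euclidean norm.

Firm $j$ chooses forward sales $x_{ij}\ge0$ and outputs $y_{ij}^\omega\in[0,\mathrm{cap}_{ij}^\omega]$. The ISO chooses injections in

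$$\mathcal P^\omega=\{r\in\mathbb R^N:\ \mathbf 1^Tr=0,\ -K^\omega\le Qr\le K^\omega\},$$

where $Q$ is the distribution factor matrix and $K^\omega\ge0$. All players share the constraints $q_i^\omega:=\bar y_i^\omega+r_i^\omega\ge0$. The prices are

$$p_i^0=a_i^0-b_i^0\bar x_i,\qquad p_i^\omega=a_i^\omega-b_i^\omega q_i^\omega,$$

with positive coefficients. The ISO maximizes $\mathbb E\sum_i(a_iq_i-b_iq_i^2/2)$. Firm $j$ maximizes the sum, over its nodes, of

$$p_i^0x_{ij}+\mathbb E[p_i(y_{ij}-x_{ij})-\zeta_{ij}(y_{ij})]-R_{ij}(x_{ij}).$$

We assume throughout that the costs $\zeta_{ij}^\omega$ and the risk penalties $R_{ij}$ are convex and continuous on $\mathbb R_+$. In [9], $R_{ij}$ is a non-negative multiple of the conditional value-at-risk (CVaR) of a convex increasing loss, so this assumption holds.

We have eliminated the auxiliary CVaR and deviation variables of [9]. The deviation variables enter no payoff and are determined only up to a common shift. Uniqueness therefore always refers to $z=(x,y,r)$.

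### 2.2 Generalized Nash and variational equilibria

For forward vectors $x,x'$, nodal price vectors π, and random nodal quantities $w,w'$, set

$$\langle x,x'\rangle_0=\sum_i b_i^0(x_i^Tx_i'+\bar x_i\bar x_i'),\qquad \langle w,w'\rangle=\mathbb E\sum_i b_iw_i^Tw_i',$$

$$|x|_0^2=\sum_i b_i^0|x_i|^2,\qquad |\pi|_*^2=\sum_{i\in G}\pi_i^2/b_i^0 .$$

The two inner products have norms $\|\cdot\|_0$ and $\|\cdot\|$, and $|x|_0\le\|x\|_0$. The definition of θ and the Cauchy–Schwarz inequality give

$$\|x\|\le2\sqrt\theta\,|x|_0,\qquad |(\mathbb E b_iw_i)_i|_*\le2\sqrt\theta\,\|w\|. \tag{1}$$

Let $Z^\omega$ be the set of feasible pairs $(y^\omega,r^\omega)$. It is convex and contains zero. It is compact because $r_i^\omega\ge-\overline{\mathrm{cap}}_i^\omega$ and $\mathbf 1^Tr^\omega=0$. Put $\mathbf Z=\{x\ge0\}\times\prod_\omega Z^\omega$, and let $C(z)$ be the total of all risk penalties and expected generation costs. The remaining gradients form an affine mapping $F$, defined by

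$$F(z)^Tz'=\langle x,x'\rangle_0+\sum_i(\mathbb Ep_i-a_i^0)\bar x_i'+\langle y-x,y'\rangle-\mathbb E\sum_i p_iq_i',$$

where the prices are evaluated at $z$.

**Definition 2.1.** A point $z\in\mathbf Z$ is a *generalized Nash equilibrium* (GNE) if no player gains by a feasible unilateral deviation. It is a *variational equilibrium* (VE) if

$$F(z)^T(z'-z)+C(z')-C(z)\ge0\qquad\text{for all }z'\in\mathbf Z. \tag{2}$$

Inequality (2) is the variational inequality of [9] with the auxiliary variables eliminated.

## 3. Existence, uniqueness and the threshold

We write Δ for the difference of a quantity at two points, and put $\nu=1/(g+1)$. The completion of squares in the first lemma is the one used in [9, Proposition 3.6]. Its consequence for $\Delta r$ is what permits acceleration.

**Lemma 3.1.** *If θ ≤ 1, then*

$$\Delta F^T\Delta z\ge\delta\|\Delta x\|_0^2+\|\Delta y-\tfrac12\Delta x\|^2+\|\Delta q-\tfrac12\Delta\bar x\|^2\ge\delta\|\Delta x\|_0^2+\nu\|\Delta r\|^2. \tag{3}$$

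*Proof.* By the definition of $F$,

$$\Delta F^T\Delta z=\|\Delta x\|_0^2+\langle\Delta y-\Delta x,\Delta y\rangle+\langle\Delta q-\Delta\bar x,\Delta q\rangle .$$

Completing the two squares leaves the term $-\frac14(\|\Delta x\|^2+\|\Delta\bar x\|^2)$, which is at least $-\theta\|\Delta x\|_0^2$. This proves the first inequality. For the second, apply Cauchy–Schwarz to the $g_i+1$ terms in

$$\Delta r_i=(\Delta q_i-\tfrac12\Delta\bar x_i)-\sum_{j\in\mathcal J_i}(\Delta y_{ij}-\tfrac12\Delta x_{ij}).\qquad∎$$

We next introduce two clearing maps. Define

$$\phi_i^\omega(y_i,r_i;x_i)=\tfrac12b_i^\omega q_i^2-a_i^\omega q_i+\tfrac12b_i^\omega|y_i-x_i|^2+\sum_j\zeta_{ij}^\omega(y_{ij}).$$

For $m\ge0$, the *spot clearing* $S_m(x,\hat r)$ solves, separately in each scenario,

$$\min_{(y,r)\in Z^\omega}\ \sum_i\Big[\phi_i^\omega(y_i,r_i;x_i)+\tfrac m2b_i^\omega(r_i-\hat r_i^\omega)^2\Big]. \tag{4}$$

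We write $S_0(x)$ when $m=0$. The *forward clearing* at expected spot prices π is

$$X(\pi)=\arg\min_{x\ge0}\ \tfrac12\|x\|_0^2+\sum_i(\pi_i-a_i^0)\bar x_i+\sum_{i,j}R_{ij}(x_{ij}). \tag{5}$$

Both objectives are strongly convex, so the minimizers are unique. Let $T(x)=X(\mathbb Ep)$, with $p$ evaluated at $S_0(x)$. Inequality (2) splits into the optimality conditions of (4), with $m=0$, and of (5). Hence $z$ is a VE exactly when $x=T(x)$ and $(y,r)=S_0(x)$.

**Lemma 3.2.** *For fixed $m$ and $\hat r$, the spot clearings at two forward vectors satisfy*

$$\|\Delta q\|^2+m\|\Delta r\|^2\le\theta|\Delta x|_0^2,\qquad \|\Delta y\|^2+\|\Delta q\|^2\le4\theta|\Delta x|_0^2. \tag{6}$$

*Moreover, $|\Delta T|_0\le\theta|\Delta x|_0$ and $\|\Delta T\|_0\le2\theta|\Delta x|_0$.*

*Proof.* Test the optimality condition of each spot problem at the solution of the other, and add. This gives

$$\|\Delta y\|^2+\|\Delta q\|^2+m\|\Delta r\|^2\le\langle\Delta x,\Delta y\rangle. \tag{7}$$

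The right side is at most $\|\Delta y\|^2+\frac14\|\Delta x\|^2$, and also at most $\|\Delta x\|\|\Delta y\|$. With (1), these two bounds yield (6).

The same comparison in (5), with $A^2=\sum_ib_i^0(\Delta\bar X_i)^2$, gives

$$\|\Delta X\|_0^2=|\Delta X|_0^2+A^2\le A|\Delta\pi|_*. \tag{8}$$

Hence $|\Delta X|_0\le\frac12|\Delta\pi|_*$ and $\|\Delta X\|_0\le|\Delta\pi|_*$. Finally, (1) and (6) give $|\Delta\mathbb Ep|_*\le2\theta|\Delta x|_0$. ∎

**Theorem 3.3 (Existence and uniqueness).** *Suppose θ ≤ 1. Then a VE exists, every VE is a GNE, and all VEs have the same injections. If θ < 1, the VE $z^*$ is unique, and for every $x$ and $k\geq1$,*

$$\|T^k(x)-x^*\|_0\le2\theta^k|x-x^*|_0,\qquad |x-x^*|_0\le|x-T(x)|_0/\delta .$$

*Proof.* The map $T$ is continuous. Its range is bounded because each $Z^\omega$ is compact, so Brouwer's theorem gives a fixed point.

The quadratic part of a firm's negative payoff at node $i$, in its own variables, is

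$$(1-\theta_i)b_i^0x_{ij}^2+\mathbb E\,b_i(y_{ij}-x_{ij}/2)^2 .$$

Every player therefore has a convex problem, and (2) contains its optimality condition.

For two VEs, (2) gives $\Delta F^T\Delta z\le0$. The uniqueness claims then follow from (3), and the two estimates follow from Lemma 3.2. ∎

The example in Section 1.1 shows that forward positions need not be unique at θ = 1. Beyond this value, existence itself fails.

**Theorem 3.4 (Hardness above the threshold).** *Fix a rational θ > 1. Deciding whether the game has a GNE is NP-hard, and some instances have none. This holds on star networks with one firm per leaf, unit spot slopes, zero generation costs and piecewise linear risk penalties.*

*Proof.* We first encode a system of threshold conditions by a market, and then encode satisfiability by such a system.

*The market.* Take a loopless directed multigraph with a non-empty arc set $\mathcal E$, out-degrees $d_v^+$, and integer labels $c_v\in[-5,1]$. Each vertex is a leaf of the star and has its own firm. The hub has no firm. Spot intercepts are 4 at the leaves and 1 at the hub. All spot slopes are 1, and all forward slopes are $1/(4\theta)$. Put $R_v(x)=x+a_v^0(x-1)^+$, which is the CVaR of a deterministic convex increasing loss. The intercepts $a_v^0>0$ are chosen below.

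In a base scenario, all line capacities are 0 and all generation capacities are 4. Each arc $(u,v)$ has its own scenario, of probability $\eta=(1-1/\theta)/(2|\mathcal E|)$. There the lines to $u$ and $v$ have capacity 4, firm $v$ has capacity 0, and the other data are unchanged. Call a firm *active* when its capacity is 4. The probability $P_v$ that firm $v$ is active exceeds $1/\theta$.

*Best responses.* In the base scenario $r=0$. In scenario $(u,v)$, the ISO divides $y_u\le4$ among $u$, $v$ and the hub. Its unique optimum is $q_u=q_v=y_u/2$, since the resulting price is at least 2 and so exceeds the hub's intercept. Thus $r_v=-r_u=y_u/2\in[0,2]$.

Against such injections, a firm's spot price is non-negative at every feasible output. Its payoff is therefore strictly decreasing for $x>1$. For $x\in[0,1]$, its optimal output when active is $(4-r_v+x)/2\in[2,3.5]$, which respects both its capacity and the shared constraint. Its reduced payoff is

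$$U_v(x)=(a_v^0-1)x-\frac{x^2}{4\theta}+\mathbb E\Big[\tfrac14(4-r_v-x)^2\mathbf 1_{\rm active}-(4-r_v)x\,\mathbf 1_{\rm inactive}\Big].$$

This function is strictly convex because $P_v>1/\theta$. Every best response thus has $x\in\{0,1\}$.

In scenario $(u,v)$, the two best-response relations give $r_v=-r_u=(4+x_u)/3$. Substituting these injections,

$$U_v(1)-U_v(0)=a_v^0-A_v+\frac\eta6\Big(2\sum_{(u,v)\in\mathcal E}x_u-d_v^+x_v\Big),$$

where

$$A_v=1+\frac1{4\theta}+\frac74P_v+\frac83(1-P_v)+\frac23\eta d_v^+ .$$

Choose $a_v^0=A_v+\eta c_v/6>0$, and put

$$h_v(x)=c_v+2\sum_{(u,v)\in\mathcal E}x_u-d_v^+x_v .$$

A GNE exists exactly when some binary vector $x$ satisfies, for every $v$,

$$x_v=1\Rightarrow h_v(x)\ge0,\qquad x_v=0\Rightarrow h_v(x)\le0. \tag{9}$$

For sufficiency, the outputs and injections just displayed complete $x$ to a profile of best responses.

*The reduction.* Monotone 3SAT is NP-complete [6, problem LO2]. In this problem each clause has three literals, possibly repeated, which are either all positive or all negative. Build the graph as follows.

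- A variable with $d\ge1$ occurrences gets two vertices $v,v'$ with label 0, joined by $d$ arcs in each direction. For each occurrence, add an arc from $v$ to the vertex of that clause.
- A clause vertex has label 1 if the clause is positive and $-5$ if it is negative. It has two arcs to a common sink with label 0.

Here $h_v=2d(x_{v'}-x_v)$ and $h_{v'}=2dx_v-dx_{v'}$. So $x_{v'}=x_v$ satisfies (9) at both vertices, for either truth value. The sink satisfies (9) with the value 1.

If $s$ of the three occurrences in clause $w$ are of true variables, then $h_w=c_w+2s-2x_w$. Condition (9) can be met at $w$ unless $c_w+2s=1$. This means $s=0$ for a positive clause and $s=3$ for a negative one. Hence (9) is solvable exactly when the formula is satisfiable. The construction takes polynomial time. ∎

## 4. An accelerated decomposition scheme

Iterating $T$ reaches relative accuracy ε in $O(\delta^{-1}\log(1/\varepsilon))$ spot clearings. We now reduce the dependence on δ to its square root. Throughout this section θ ≤ 1.

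### 4.1 Nodal and network steps

Fix an injection $t\ge-\overline{\mathrm{cap}}_i^\omega$. Minimize $\phi_i^\omega(y_i,t;x_i)$ subject to the capacity bounds and $\bar y_i+t\ge0$, and let $\hat q_i^\omega(x_i,t)$ be the resulting consumption. This problem involves only one node. Set

$$\tau=\sqrt{\nu\delta},\qquad m_k=\min\{\nu(k+1)/2,\ 2\nu/\tau\},$$

where the second entry is infinite if δ = 0. Define the linear map $J$ by $(J\pi)_{ij}=\pi_i/((g_i+1)b_i^0)$. Direct calculation gives

$$\langle J\pi,x\rangle_0=\sum_i\pi_i\bar x_i,\qquad \|J\pi\|_0\le|\pi|_*. \tag{10}$$

**Algorithm 1.** Choose $\hat x^0$ and compute $(y^0,r^0)=S_0(\hat x^0)$. For $k=0,1,\dots$, put $m=m_k$ and $\gamma=4/m$, and perform three steps.

1. *Nodal step.* Find $(x,\pi)$ such that $x$ solves (5) with the added term $\frac\gamma2\|x-\hat x^k\|_0^2$, and $\pi_i=\mathbb E[a_i-b_i\hat q_i(x_i,r_i^k)]$ for all $i\in G$.
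2. *Network step.* Compute $(y^{k+1},r^{k+1})=S_m(x,r^k)$. Let $\pi^+$ be its vector of expected spot prices.
3. *Correction.* Set $e=J(\pi-\pi^+)$ and $\hat x^{k+1}=x+e/(\gamma+2\delta)$.

Step 1 separates across nodes, and Step 2 separates across scenarios.

**Lemma 4.1.** *We have $|\hat q_i^\omega(x_i,t)-\hat q_i^\omega(x_i,t')|\le|t-t'|$. Step 1 has a unique solution, which can be found by bisection on one scalar at each node.*

*Proof.* Minimizing first at fixed total output shows that $\hat q_i^\omega(x_i,t)$ is the unique minimizer of $H(q)+\Gamma(q-t)$, for extended-valued convex functions $H$ and Γ independent of $t$. Let $d=t'-t>0$, and let $q,q'$ be the minimizers at $t,t'$.

If $q'<q$, exchange $q$ and $q'$ between the two problems. By convexity of Γ, the sum of the objectives does not increase, which contradicts uniqueness. If $q'>q+d$, use $q'-d$ at $t$ and $q+d$ at $t'$. The Γ terms are exchanged, and convexity of $H$ gives the same contradiction. Hence $q\le q'\le q+d$.

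For Step 1, the argument of (7) at a fixed injection gives $|\Delta\hat q_i^\omega|\le|\Delta x_i|/2$. The argument of (8) gives $|\Delta x_i|\le|\Delta\pi_i|/(2(1+\gamma)b_i^0)$. Step 1 is therefore a scalar fixed-point equation in $\pi_i$, with Lipschitz constant at most $\theta_i/(1+\gamma)<1$. The bounds $0\le\hat q_i^\omega\le\overline{\mathrm{cap}}_i^\omega+r_i^{k,\omega}$ bracket its root. ∎

### 4.2 Convergence and error analysis

**Theorem 4.2 (Accelerated convergence).** *Let $z^*$ be a VE and let $D=\|\hat x^0-x^*\|_0$.*

*(a) If θ < 1, then*

$$\|\hat x^k-x^*\|_0\le8\left(1+\sqrt{\frac{1-\theta}{g+1}}\right)^{-k/2}D .$$

*(b) If θ = 1, then $\|r^k-r^*\|\le5(g+1)D/(k+1)$.*

*Proof.* Fix $k$, and write $z=(x,y^{k+1},r^{k+1})$, $r=r^{k+1}$ and $\xi=x-x^*$.

The output $y^{k+1}$ is optimal in (4) for the fixed injections $r$. Its consumption is therefore $\hat q_i^\omega(x_i,r_i^\omega)$. Lemma 4.1, (1) and (10) give

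$$\|e\|_0^2\le|\pi-\pi^+|_*^2\le4\|r-r^k\|^2. \tag{11}$$

Step 1 uses the prices π, whereas $F(z)$ uses $\pi^+$. By (10), the discrepancy is represented by $e$. The optimality conditions of Steps 1 and 2, tested at $z^*$, thus give

$$F(z)^T(z^*-z)+C(z^*)-C(z)\ge\langle e+\gamma(x-\hat x^k),\xi\rangle_0+m\langle r-r^k,r-r^*\rangle .$$

Add (2) for $z^*$, tested at $z$, and apply (3):

$$\delta\|\xi\|_0^2+\nu\|r-r^*\|^2+\langle e+\gamma(x-\hat x^k),\xi\rangle_0+m\langle r-r^k,r-r^*\rangle\le0 .$$

Double this inequality and expand the two proximal terms by polarization. Dropping $\gamma\|x-\hat x^k\|_0^2$ from the left side, we obtain

$$(\gamma+2\delta)\|\xi\|_0^2+2\langle e,\xi\rangle_0+m\|r-r^k\|^2+(m+2\nu)\|r-r^*\|^2\le\gamma\|\hat x^k-x^*\|_0^2+m\|r^k-r^*\|^2 .$$

By (11) and $m\gamma=4$, the third term is at least $\|e\|_0^2/(\gamma+2\delta)$. The first three terms therefore sum to at least $(\gamma+2\delta)\|\hat x^{k+1}-x^*\|_0^2$. Put

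$$W_k=\|\hat x^k-x^*\|_0^2+\tfrac14m_k^2\|r^k-r^*\|^2 .$$

Multiplying by $m/4$ yields

$$\Big(1+\frac{\delta m_k}2\Big)\|\hat x^{k+1}-x^*\|_0^2+\frac{m_k(m_k+2\nu)}4\|r^{k+1}-r^*\|^2\le W_k. \tag{12}$$

Since $m_k\geq\nu/2$ and $m_{k+1}\le m_k+\nu/2$, we have $m_{k+1}^2\le m_k(m_k+2\nu)$. Hence $W_{k+1}\le W_k$ for all $k$.

If δ > 0, then $m_k=2\nu/\tau$ for all $k\ge k_0:=\lceil4/\tau\rceil-1$. For these $k$, both $\delta m_k/2$ and $2\nu/m_k$ equal τ, and (12) reads $(1+\tau)W_{k+1}\le W_k$. As $(1+\tau)^{k_0}\le\exp(4)$, it follows that

$$W_k\le\exp(4)(1+\tau)^{-k}W_0\qquad(k\ge0).$$

It remains to bound $W_0$. Since $r=q-\bar y$, Cauchy–Schwarz and (6) give $\|r^0-r^*\|^2\le4D^2/\nu$. With $m_0=\nu/2$ and $\nu\le1/2$, this yields $W_0\le(1+\nu/4)D^2\le9D^2/8$.

Part (a) follows from $\exp(2)\sqrt{9/8}<8$. Part (b) follows from $\|r^k-r^*\|\le2\sqrt{W_0}/m_k$. ∎

The corrected point $\hat x^k$ may have negative entries. Two further spot clearings produce the feasible point $x=T(\hat x^k)$, $(y,r)=S_0(x)$. By Lemma 3.2, each of $\|x-x^*\|_0$, $\|y-y^*\|$ and $\|q-q^*\|$ is at most $2\|\hat x^k-x^*\|_0$.

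The next result is a counterpart of [9, Proposition 4.7]. It needs no bound on the strategy sets.

**Proposition 4.3 (Inexact subproblems).** *Let θ < 1 and $\lambda=(1+\tau)^{-1/2}$, and initialize Algorithm 1 exactly. Suppose that at iteration $k$:*

- *Step 1 returns $(x',\pi')$ within $\varepsilon_k$ of its exact solution, in $\|\cdot\|_0$ and $|\cdot|_*$ respectively;*
- *Step 2, with input $x'$, returns a feasible point whose expected objective gap is at most $\varepsilon_k^2/2$.*

*Then*

$$\|\hat x^k-x^*\|_0\le8\lambda^kD+15\sum_{t<k}\lambda^{k-1-t}(1+m_t)\varepsilon_t .$$

*Proof.* Compare the computed iteration, marked by primes, with an exact iteration from the same state. Inequality (12) applies to the latter, because $r^k$ comes from a feasible point. Strong convexity of (4), followed by (6) and the triangle inequality, gives

$$\|q'-q\|^2+m_k\|r'-r\|^2\le4\varepsilon_k^2 .$$

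By (1) and (10), $\|e'-e\|_0\le5\varepsilon_k$. The corrected forward vectors therefore differ by at most $(1+5m_k/4)\varepsilon_k$. Also,

$$\tfrac12m_{k+1}\|r'-r\|\le\sqrt{m_k+2\nu}\,\varepsilon_k\le(1+m_k/2)\varepsilon_k .$$

Consequently $\sqrt{W_{k+1}}\le\lambda_k\sqrt{W_k}+2(1+m_k)\varepsilon_k$, where $\lambda_k=1$ for $k<k_0$ and $\lambda_k=\lambda$ otherwise. Any product of $s$ consecutive factors $\lambda_k$ is at most $\exp(2)\lambda^s$. Unrolling the recursion proves the claim. ∎

### 4.3 A lower bound on the number of rounds

A *network oracle method* knows all data except $Q$ and the $K^\omega$. In each round it submits, for each scenario, a lower semicontinuous function $\mathbb R^N\to(-\infty,\infty]$. It receives a minimizer of that function over $\mathcal P^\omega$, with ties broken by the oracle. Computation between rounds is unrestricted.

Minimizing over $y$ in (4) shows that each iteration of Algorithm 1 is one such round. A projection onto the ISO's set, as used in [9], is also one round. In the following theorem $Q$ may be any real matrix, and $N$ depends on $k$ and θ.

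**Theorem 4.4.** *Fix $\theta\in(0,1]$, $k\ge0$ and a deterministic network oracle method. There is an instance with this θ, two scenarios, $g=1$ and no costs or penalties, together with a VE $z^*$ and a starting point $x^0\ne x^*$, for which the output $(\hat x,\hat r)$ after $k$ rounds satisfies the following.*

*(a) If θ < 1 and $\sigma=(1-\sqrt\delta)/(1+\sqrt\delta)$, then $\|\hat x-x^*\|_0\ge\frac12\sigma^{k+1}\|x^0-x^*\|_0$.*

*(b) If θ = 1, then $\|\hat r-r^*\|\ge\|x^0-x^*\|_0/(5(k+1))$.*

*Proof.* *The instances.* Take $L\ge2k+3$ and $N=L+2k+4$. For $1\le l\le L+1$, define

$$u_l=\sigma^l-\sigma^{2L+1-l}\quad(\theta<1),\qquad u_l=L+\tfrac12-l\quad(\theta=1).$$

Since $\theta(1+\sigma)^2=4\sigma$, in both cases

$$u_{L+1}=-u_L,\qquad u_l=\tfrac\theta4(u_{l-1}+2u_l+u_{l+1})\quad(2\le l\le L). \tag{13}$$

Let $v_1,\dots,v_L$ be orthonormal vectors orthogonal to $\mathbf 1$. Put $h_l=v_l+v_{l+1}$ for $l<L$, $w=\sum_{l\le L}u_lv_l$ and $c=|w|$. The two scenarios are equally likely. Scenario $\omega\in\{1,2\}$ *owns* the rows $h_l$ with $l\equiv\omega\pmod 2$, and

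$$\mathcal P^\omega=\{r:\ \mathbf 1^Tr=0,\ \|r\|_\infty\le c,\ h_l^Tr=0\text{ for the rows owned by }\omega\}.$$

A common matrix $Q$ describes both sets: give each row $h_l$ the redundant capacity $c\sqrt{2N}$ in the scenario that does not own it.

Let $\Pi_\omega$ be the orthogonal projection onto the span of $\mathbf 1$ and the rows owned by ω. These rows are mutually orthogonal, so $\mathbb E\Pi w=\frac14\sum_{l<L}(u_l+u_{l+1})h_l$. By (13),

$$w-\theta\,\mathbb E\Pi w=\beta v_1,\qquad \beta=u_1-\tfrac\theta4(u_1+u_2).$$

Here $|\beta|\le c$, because $I-\theta\,\mathbb E\Pi$ has norm at most one.

Place one firm at each node, and set

$$b_i^\omega=1,\quad b_i^0=\frac1{4\theta},\quad a_i^\omega=\mathrm{cap}_i^\omega=3c,\quad a^0=c\mathbf 1+\frac{c\mathbf 1+\beta v_1}{2\theta},\quad x^0=c\mathbf 1 .$$

The intercepts are positive, and these data do not depend on $v_2,\dots,v_L$. Consider

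$$x^*=c\mathbf 1+w,\qquad y^{*\omega}=2c\mathbf 1+w-\tfrac12\Pi_\omega w,\qquad r^{*\omega}=(\Pi_\omega-I)w .$$

This point is feasible, with consumption $2c\mathbf 1+\frac12\Pi_\omega w$. Its prices $p^\omega=c\mathbf 1-\frac12\Pi_\omega w$ are orthogonal to $\mathcal P^\omega$. Moreover,

$$y^{*\omega}-x^*=p^\omega,\qquad \frac{x^*}{2\theta}+\mathbb Ep-a^0=0 .$$

Thus (2) holds, and $z^*$ is a VE.

*The adversary.* Fix $v_1$. Each subsequent vector is chosen orthogonal to $\mathbf 1$, to the earlier vectors, and to all answers given so far. Before round $t$, the vectors $v_1,\dots,v_t$ have been chosen.

First answer the scenario that does not own $h_t$, imposing the balance and box constraints and its rows of index below $t$. Next choose $v_{t+1}$. Then answer the other scenario in the same way, using its rows of index at most $t$. The minimizers exist by compactness.

In each case, the omitted rows of that scenario involve only vectors chosen after the answer. The answer therefore belongs to the final set $\mathcal P^\omega$. Since it minimizes over a superset, it is a valid answer for the final instance.

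After $k$ rounds, choose $v_{k+2},\dots,v_L$ orthogonal also to $\hat x$, $\hat r^1$ and $\hat r^2$. At most $L+2k+3<N$ orthogonality conditions are ever imposed, so all these choices are possible.

*The error.* In these instances $\|x\|_0^2=|x|^2/(2\theta)$. For θ < 1,

$$\frac{\|\hat x-x^*\|_0^2}{\|x^0-x^*\|_0^2}\ge\frac{\sum_{l=k+2}^Lu_l^2}{\sum_{l=1}^Lu_l^2}.$$

Since $0\le u_l\le\sigma^l$ for $l\le L$, dominated convergence shows that the right side tends to $\sigma^{2(k+1)}$ as $L\to\infty$. Taking $L$ large proves (a).

For θ = 1, take $L=2k+3$. In both scenarios, $|v_l^Tr^{*\omega}|=1/2$ for $k+2\le l\le L-1$. Hence $\|\hat r-r^*\|^2\ge(k+1)/4$. On the other hand, $\|x^0-x^*\|_0^2\le L^3/6\le\frac92(k+1)^3$. This proves (b). ∎

**Corollary 4.5 (Round complexity).** *Let $3/4\le\theta<1$ and $0<\varepsilon\le1/100$, and consider instances with at most $g$ firms per node. Let $k^*$ be the least number of rounds in which a deterministic network oracle method can guarantee $\|\hat x-x^*\|_0\le\varepsilon\|x^0-x^*\|_0$. Then*

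$$\frac{\ln(1/(2\varepsilon))}{3\sqrt{1-\theta}}-1\ \le\ k^*\ \le\ 2+\min\left\{3\sqrt{\frac{g+1}{1-\theta}},\ \frac1{1-\theta}\right\}\ln\frac8\varepsilon .$$

*For bounded $g$, therefore, $k^*=\Theta\big((1-\theta)^{-1/2}\log(1/\varepsilon)\big)$.*

*Proof.* The lower bound follows from Theorem 4.4, since $\ln(1/\sigma)\le3\sqrt\delta$ for $\delta\le1/4$. The first upper bound follows from Theorem 4.2 and $\ln(1+\tau)\ge2\tau/3$, with one round for initialization. The second follows from Theorem 3.3. ∎

## 5. Summary

With affine prices and convex costs and penalties, the slope condition of [9] is a sharp threshold. Below it, the variational equilibrium is unique whatever risk penalties the ISO imposes, and it can be computed in a number of rounds independent of the numbers of nodes and scenarios. At the threshold, the injections remain unique and converge at rate $O(g/k)$. At any fixed rational ratio above it, deciding existence is NP-hard.

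The results have three limitations. The bounds count rounds of convex subproblems rather than arithmetic operations. The lower bound covers deterministic methods, and its matrix $Q$ is not shown to arise from physical line impedances. Finally, for unbounded $g$, the bounds in Corollary 4.5 differ by a factor of order $\min\{\sqrt g,(1-\theta)^{-1/2}\}$, and we do not know which of them is tight.
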